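\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\begin{document}

\title{Rough couplings and minimal time of local controllability for a
confined 1D quantum particle with a time dependent delta potential.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum particle in the box $[-\pi,\pi]$ is driven by the real strength
$\alpha(t)$ of a delta potential placed at the centre. We show that the
unitary propagator extends analytically to couplings $\alpha\in H^{\nu}(0,T)$
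for every $\nu>0$, and not to $\nu=0$. For even normalized states in
$H^2\cap H_0^1$ and real controls in $H_0^1(0,T)$, we give a necessary and
sufficient condition for local exact controllability along any trajectory and
in any time. It determines the minimal time at each even steady state. In
particular, local controllability holds at all these states if and only if
$T>\pi/6$.
\end{abstract}

\section{Introduction}

This work concerns the equation
\begin{equation}
i\frac{d}{dt}\psi=H_{\alpha(t)}\psi,\qquad\psi(0)=\psi_0,\qquad
H_\alpha=-\frac{d^2}{dx^2}+\alpha\delta, \label{Cauchy}
\end{equation}
on $I=[-\pi,\pi]$ with Dirichlet conditions. We ask how much regularity of
$\alpha$ is needed for a stable dynamics, and how much time is needed to reach
all the states close to a given trajectory by small real variations of
$\alpha$.

On the whole line, Hmidi, Mantile and Nier \cite{HMN} constructed a unitary
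dynamics for $\alpha\in H^{1/4}$. In the box, Mantile \cite{Ma} obtained strict
solutions for $\alpha\in H^1(0,T)$, with $C^1$ dependence on $\alpha$. On the
circle, Buffe, Duca and Robert \cite{BDR} have recently treated potentials
$u(t)\mu(x)$ with $u\in L^2$ and $\hat\mu_k=O(|k|^{-s})$, $s>0$. The Dirac mass
belongs to the excluded endpoint $s=0$, where they report, from a work of
Robert and Thomann, that the flow map is not smooth. We prove that, for the
Dirac mass, any positive Sobolev regularity in time gives a unitary propagator
which depends analytically on $\alpha$ in the operator norm.

The control result of \cite{Ma} is local exact controllability at the even
steady states for $T\geq8\pi$. The controls constructed there are in general
complex valued. This cannot be avoided in that statement, since the targets
fill an open set of a linear space, whereas a real $\alpha$ conserves the norm.
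The problem with real controls is posed on the unit sphere, and it is affected
by the resonances $\lambda_j+\lambda_l=2\lambda_k$ between eigenvalues.
Approximate controllability is studied in \cite{BLP} for form perturbations,
with (\ref{Cauchy}) as an example, and in \cite{Lo} for bounded rank one
controls. For regular potentials, Beauchard and Laurent proved local exact
controllability near the ground state by the linear test \cite{BL1}, and exact
controllability of the high frequencies along free trajectories \cite{BL2},
under nondegeneracy assumptions. Small time global results on the circle, with
several control potentials, are given in \cite{BDR,Ne}. When the linear test
fails, local controllability may need a positive time, as Coron discovered
\cite{Co}. Beauchard and Morancey \cite{BM} gave conditions for an obstruction
in small time and for controllability in large time, and made a first step
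towards characterizing the threshold. Beauchard, Marbach and Perrin \cite{BMP}
showed that the quadratic term can also restore controllability in small time.

For (\ref{Cauchy}) we settle the local problem along every even trajectory,
whether or not the linear test applies. Local controllability fails exactly
when the values at the origin of a second solution are those of the reference
solution multiplied by a real increasing function of time. In that case some
nearby targets cannot be reached by any control, however large. At the $k$-th
steady state, the criterion gives a minimal time $T_k$ which depends only on the
areas of the integer right triangles with hypotenuse $k$. The largest of these
times is $T_5=\pi/6$. Thus the condition $T\geq8\pi$ of \cite{Ma} is replaced,
with real controls, by the optimal condition $T>\pi/6$.

We use the charge formulation of \cite{Ma}. The estimate for rough couplings
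rests on the divisor bound, as do those of \cite{BDR}. In Section
\ref{Sec_control}, the reduction to finitely many lost directions is in the
spirit of \cite{BL2}. Their recovery at second order follows the power series
method of \cite{CC,BM}, with oscillating controls as in \cite{BMP}, and uses
the classical regular zero argument \cite[Chapter 20]{AS}. What makes the
result sharp is that, for a point interaction, the high frequency limit of the
quadratic term matches an exact monotonicity formula for the full system.

\section{The model and the main result}

For real $\alpha$, the selfadjoint operator $H_\alpha$ acts as $-d^2/dx^2$ away
from the origin, on the domain
\[
\left\{\psi\in H^2(I\setminus\{0\})\cap H_0^1(I):\
\psi'(0^+)-\psi'(0^-)=\alpha\psi(0)\right\}.
\]
Odd states evolve freely for every $\alpha$. We therefore work in the space
$L_e^2$ of even functions of $L^2(I)$, with norm $\|\cdot\|$ and scalar product
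$(\cdot,\cdot)$ antilinear in the first factor. There, the Dirichlet operator
$-\Delta$ has the eigenfunctions and eigenvalues
\[
\psi_k(x)=\frac1{\sqrt\pi}\cos\frac{kx}2,\qquad\lambda_k=\frac{k^2}4,\qquad
k\in D=\{1,3,5,\dots\}.
\]
We write $\varphi_k=(\psi_k,\varphi)$ and set
\[
\W=L_e^2\cap H^2\cap H_0^1(I),\qquad
\Sigma=\{\varphi\in\W:\|\varphi\|=1\},\qquad X=H_0^1(0,T;\R).
\]
Both $\W$ and $\Sigma$ carry the topology of the norm
$\|\varphi\|_\W=\|\Delta\varphi\|$. Introduce the operators
\begin{gather*}
E\varphi(t)=\frac1{\sqrt\pi}\sum_{k\in D}\varphi_ke^{-i\lambda_kt},\qquad
Uq(t)=\sum_{k\in D}\int_0^tq(s)e^{-i\lambda_k(t-s)}ds,\\
F(q,t)=\frac i{\sqrt\pi}\sum_{k\in D}\int_0^tq(s)e^{-i\lambda_k(t-s)}ds\ \psi_k.
\end{gather*}
The mild form of (\ref{Cauchy}) is
\begin{equation}
\psi(t)=e^{it\Delta}\psi_0+F(q,t),\qquad v=E\psi_0+\frac i\pi Uq,\qquad
q=-\alpha v. \label{mild}
\end{equation}
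Here $q$ is the \emph{charge}, and the \emph{trace} $v$ represents the value of
$\psi(t)$ at $x=0$. For $\psi_0\in\W$ and $\alpha\in X$, this system gives the
strict solutions of \cite{Ma}. By Lemma \ref{Lem_charge} below, it has a unique
solution with $v\in L^2(0,T)$ whenever $\alpha$ is bounded and $\psi_0\in L_e^2$.
We denote it by
\[
\psi(t)=S_\alpha(t)\psi_0,\qquad v=\Lambda_\alpha\psi_0.
\]

For fixed $T>0$ and $\psi_0\in\Sigma$, let $\Gamma(\alpha)=S_\alpha(T)\psi_0$.
The system is \emph{locally controllable at} $\alpha\in X$ if $\Gamma$ maps each
neighbourhood of $\alpha$ in $X$ onto a neighbourhood of $\Gamma(\alpha)$ in
$\Sigma$. We call $\alpha$ \emph{rigid} if there are $\varphi\in\W$ and a
nonconstant nondecreasing function $r:(0,T)\to\R$, possibly unbounded, such that
\begin{equation}
\Lambda_\alpha\varphi=r\,\Lambda_\alpha\psi_0\qquad\text{on }(0,T). \label{rigid}
\end{equation}

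For $k\in D$, consider the finite set of areas
\[
\Omega_k=\{ab/2:\ a,b\text{ positive integers},\ a^2+b^2=k^2\}.
\]
It is classical that $\Omega_k$ is empty if and only if $k$ has no prime factor
congruent to $1$ modulo $4$. Let $\mathcal P_k$ be the real span of
$\cos\omega t$ and $\sin\omega t$, $\omega\in\Omega_k$. We set $T_k=0$ if
$\Omega_k=\emptyset$, and otherwise
\begin{equation}
T_k=\sup\{\ell>0:\text{ some }p\in\mathcal P_k\setminus\{0\}
\text{ is nonnegative on }[0,\ell]\}. \label{Tk}
\end{equation}

\begin{theorem}
\label{Th}Let $T>0$.\medskip\newline
$1)$ For $0<\nu\leq1$, the map $\alpha\mapsto S_\alpha(t)\in\mathcal L(L_e^2)$
extends from $H^1(0,T)$ to $H^\nu(0,T)$ as a power series which converges in
norm, uniformly for $t\in[0,T]$ and for $\alpha$ in bounded sets. For real
$\alpha\in H^\nu(0,T)$, $S_\alpha(t)$ is unitary and strongly continuous in $t$.
On the other hand, $X\ni\alpha\mapsto S_\alpha(T)$ is not Lipschitz at $0$ for
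the norm of $L^2(0,T)$.\medskip\newline
$2)$ Let $\psi_0\in\Sigma$. The map $\Gamma:X\to\Sigma$ is real analytic, and
for each $\alpha\in X$ the following are equivalent:
\begin{itemize}
\item[(a)] the system is locally controllable at $\alpha$;
\item[(b)] $\Gamma(\alpha)$ is an interior point of $\Gamma(X)$ in $\Sigma$;
\item[(c)] $\Gamma(\beta)=\Gamma(\alpha)$ for some $\beta\in X\setminus\{\alpha\}$;
\item[(d)] $\alpha$ is not rigid.
\end{itemize}
When they hold, each $\psi_f\in\Sigma$ close enough to $\Gamma(\alpha)$ equals
$\Gamma(\beta)$ for some $\beta\in X$ with
\begin{equation}
\|\beta-\alpha\|_{H^1}\leq C(T,\psi_0,\alpha)\,
\|\psi_f-\Gamma(\alpha)\|_\W^{1/2}. \label{cost}
\end{equation}
$3)$ Let $\psi_0=\psi_k$, $k\in D$. The system is locally controllable at
$\alpha=0$ if and only if $T>T_k$. If $\Omega_k=\emptyset$, (\ref{cost}) holds
with exponent $1$. Otherwise the exponent $1/2$ is optimal, and
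\begin{equation}
\frac\pi{\min\Omega_k}\leq T_k\leq\sum_{\omega\in\Omega_k}\frac\pi\omega
\leq\frac{(8-4\sqrt2)\pi}k. \label{bounds}
\end{equation}
Moreover $\max_{k\in D}T_k=T_5=\pi/6$.\medskip\newline
$4)$ Local controllability at $\alpha=0$ holds for all $\psi_0\in\Sigma$ if and
only if $T>\pi$. If $T\geq2\pi$, then $\Gamma:X\to\Sigma$ is an open map for
every $\psi_0\in\Sigma$.
\end{theorem}

When there is only one triangle, (\ref{bounds}) gives $T_k$ in closed form, for
instance $T_{13}=\pi/30$ and $T_{17}=\pi/60$. The value $2\pi$ in the last
statement is not claimed to be optimal. Point $1)$ is Proposition
\ref{Prop_rough}, point $2)$ follows from Propositions \ref{Prop_open} and
\ref{Prop_rigid}, and points $3)$ and $4)$ are proved in Section \ref{Sec_times}.

\emph{Notation:} $a\lesssim b$ means $a\leq Cb$, where $C$ may depend on the data
which have been fixed, and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. Function spaces
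written without a domain refer to $(0,T)$ and are complex. A function of $t$ is
identified with the corresponding multiplication operator.

\section{Construction of the dynamics}

\subsection{Estimates for the charge equation}

Since $\lambda_k-\lambda_j\in2\mathbb Z$, the functions
$\pi^{-1/2}e^{-i\lambda_kt}$ are orthonormal on every interval of length $\pi$.
Thus $E$ is bounded from $L_e^2$ to $L^2$ and from $\W$ to $H^1$. Comparing
coefficients, with an integration by parts for the second formula, gives
\begin{equation}
F(q,t)=ie^{it\Delta}E^*(1_{(0,t)}q)\quad(q\in L^2),\qquad
-\Delta F(q,T)=iF(q',T)\quad(q\in H_0^1). \label{F}
\end{equation}
So $F(\cdot,T)$ is bounded from $L^2$ to $L_e^2$ and from $H_0^1$ to $\W$.

To study $U$, define for $\sigma\geq1$ and $\tau\in\R$
\[
w_\sigma(\tau)=\sum_{k\in D}\frac1{|\sigma+i(\tau+\lambda_k)|}\leq w_1(\tau).
\]
An interval of length $\ell\geq1$ contains $O(\sqrt\ell)$ eigenvalues. Summing
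over dyadic shells, we get, uniformly in $\tau$,
\begin{equation}
\sum_{k:\,|\tau+\lambda_k|\geq\ell}\frac1{|\tau+\lambda_k|}\lesssim\ell^{-1/2},
\qquad w_\sigma(\tau)\lesssim\sigma^{-1/2}. \label{count}
\end{equation}

\begin{lemma}
\label{Lem_charge}For $q\in L^2$, the series $Uq$ converges in $L^2$, and $U$ is
bounded on $L^2$. If $q\in\mathcal H_T=\{q\in H^1:q(0)=0\}$, then
$Uq\in\mathcal H_T$ and $(Uq)'=Uq'$. The series
\[
R_\alpha=\Big(1+\frac i\pi U\alpha\Big)^{-1}
=\sum_{n\geq0}\Big(-\frac i\pi U\alpha\Big)^n
\]
converges in $\mathcal L(L^2)$ if $\alpha\in L^\infty$, and in $\mathcal L(H^1)$
if $\alpha\in H_0^1$. In particular $\Lambda_\alpha=R_\alpha E$.
\end{lemma}

\begin{proof}
On functions extended by zero, $e^{-\sigma t}Ue^{\sigma t}$ is the restriction
to $(0,T)$ of the Fourier multiplier $U_\sigma$ with symbol
$\sum_k(\sigma+i(\tau+\lambda_k))^{-1}$. The partial sums of the symbol are
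bounded by $w_\sigma$. Dominated convergence and (\ref{count}) give the
convergence of $Uq$ and
\begin{equation}
\|e^{-\sigma t}Uq\|_{L^2}\lesssim\sigma^{-1/2}\|e^{-\sigma t}q\|_{L^2}. \label{U}
\end{equation}
For $q\in\mathcal H_T$, each partial sum vanishes at $0$ and commutes with the
derivative, which proves the second assertion.

By (\ref{U}), $U\alpha$ is a strict contraction for the norm
$\|e^{-\sigma t}g\|_{L^2}$ when $\sigma$ is large. If $\alpha\in H_0^1$, then
$U\alpha$ maps $H^1$ boundedly into $\mathcal H_T$. For $g\in\mathcal H_T$ we have
$\|e^{-\sigma t}g\|_{L^\infty}\leq\|e^{-\sigma t}g'\|_{L^2}$, so
\[
\|e^{-\sigma t}(U\alpha g)'\|_{L^2}\lesssim\sigma^{-1/2}
\big(\|\alpha\|_{L^\infty}+\|\alpha'\|_{L^2}\big)\|e^{-\sigma t}g'\|_{L^2}.
\]
Hence $U\alpha$ is also a strict contraction for an equivalent norm of
$\mathcal H_T$.
\end{proof}

For unbounded couplings we need a substitute for $\|\alpha\|_{L^\infty}$. Let
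$W_\sigma$ be the Fourier multiplier on $L^2(\R)$ with symbol $w_\sigma^{1/2}$.

\begin{lemma}
\label{Lem_product}Let $\nu>0$. There are constants $\kappa_\sigma$, tending to
$0$ as $\sigma\to\infty$, such that
\[
\|W_\sigma\alpha W_\sigma\|_{\mathcal L(L^2(\R))}\leq
\kappa_\sigma\|\alpha\|_{H^\nu(\R)},\qquad\alpha\in H^\nu(\R)\cap L^\infty(\R).
\]
\end{lemma}

\begin{proof}
Write $\alpha=\sum_M\alpha_M$, $M=1,2,4,\dots$, with $\hat\alpha_1$ supported in
$|\xi|<2$ and $\hat\alpha_M$ in $M\leq|\xi|<2M$ for $M\geq2$. It suffices to prove
\begin{equation}
\|W_\sigma\alpha_MW_\sigma\|\lesssim
\min\big(M^{\nu/2},M^{1/2}\sigma^{-1/2}\big)\|\alpha_M\|_{L^2(\R)}, \label{dyadic}
\end{equation}
since $\sum_MM^{-\nu}\min(M^{\nu/2},M^{1/2}\sigma^{-1/2})\to0$. The second bound
in (\ref{dyadic}) follows from (\ref{count}) and
$\|\alpha_M\|_{L^\infty(\R)}\lesssim M^{1/2}\|\alpha_M\|_{L^2(\R)}$. It implies
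the first one when $M=1$.

Let $M\geq2$. In Fourier variables the operator has, up to a constant, the
kernel $w_\sigma(\tau')^{1/2}\hat\alpha_M(\tau'-\tau)w_\sigma(\tau)^{1/2}$.
Partition $\R$ into intervals $J$ of length $M$. A function supported in $J$ is
sent to one supported in the $2M$-neighbourhood $\tilde J$ of $J$, and the
$\tilde J$ have bounded overlap. Estimating each piece by its Hilbert--Schmidt
norm, we are reduced to
\begin{equation}
\int_Jw_1(\tau)w_1(\tau+\xi)\,d\tau\lesssim M^\nu,\qquad M\leq|\xi|<2M,
\label{corr}
\end{equation}
uniformly in $J$. The set $D_J=\{k:\operatorname{dist}(-\lambda_k,J)\leq4M\}$ has
$O(\sqrt M)$ elements, and (\ref{count}) gives
\[
w_1(\tau)\leq\sum_{k\in D_J}\langle\tau+\lambda_k\rangle^{-1}+CM^{-1/2},
\qquad\tau\in\tilde J.
\]
Each term of the sum has integral $O(\log M)$ over $\tilde J$. The products in
(\ref{corr}) which contain a factor $M^{-1/2}$ therefore contribute $O(\log M)$.
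Using $\langle a-b\rangle\leq\langle a\rangle+\langle b\rangle$, the others
contribute at most
\[
C\log M\sum_{j,k\in D_J}\langle\xi+\lambda_k-\lambda_j\rangle^{-1}.
\]
The terms with $j=k$ add up to $O(M^{-1/2})$, because $|\xi|\geq M$. If $j\neq k$,
then $n=\lambda_k-\lambda_j$ is an integer with $0<|n|\leq9M$. The number of
solutions of $(k-j)(k+j)=4n$ is at most the number of divisors of $4|n|$, which
is $O(M^{\nu/2})$. These terms add up to $O(M^{\nu/2}\log M)$, and (\ref{corr})
follows.
\end{proof}

\subsection{The propagator}

It will be useful to drop the relation between charge and trace. A \emph{path}
is a function $\phi(t)=e^{it\Delta}\varphi+F(q,t)$ with arbitrary
$\varphi\in L_e^2$ and $q\in L^2$. Its trace is $y=E\varphi+\frac i\pi Uq$. By
(\ref{F}), a path is continuous in $L_e^2$. Its coefficients
$c_k(t)=(\psi_k,\phi(t))$ satisfy
\begin{equation}
c_k'=-i\lambda_kc_k+\frac i{\sqrt\pi}q,\qquad
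y=\frac1{\sqrt\pi}\sum_{k\in D}c_k\quad\text{in }L^2. \label{modes}
\end{equation}
For two paths, differentiate $\sum_{k\leq n}\bar c_k\tilde c_k$, integrate, and
let $n\to\infty$. This gives
\begin{equation}
(\phi(t),\tilde\phi(t))=(\phi(0),\tilde\phi(0))
+i\int_0^t(\bar y\,\tilde q-\bar q\,\tilde y)\,ds. \label{Green}
\end{equation}

\begin{proposition}
\label{Prop_rough}Point $1)$ of Theorem \ref{Th} holds.
\end{proposition}

\begin{proof}
We may assume $\nu<1/2$. Then multiplication by $1_{(0,t)}$, followed by extension
by zero, is bounded from $H^\nu(0,T)$ to $H^\nu(\R)$, uniformly in $t$. For
$\alpha\in H^1$, (\ref{F}) and Lemma \ref{Lem_charge} give
\begin{equation}
e^{-it\Delta}S_\alpha(t)=1-i\sum_{n\geq0}E^*1_{(0,t)}\alpha
\Big(-\frac i\pi U\alpha\Big)^nE. \label{Dyson}
\end{equation}
Take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,T]$. The Fourier transform of
$\chi e^{\pm\sigma t}E\varphi$ is $\sum_k\varphi_k\zeta_\pm(\tau+\lambda_k)$, with
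Schwartz functions $\zeta_\pm$. By the Cauchy--Schwarz inequality, its squared
modulus is at most
\[
w_\sigma(\tau)\sum_k|\varphi_k|^2\,|\sigma+i(\tau+\lambda_k)|\,
|\zeta_\pm(\tau+\lambda_k)|^2.
\]
Thus $\chi e^{\pm\sigma t}E=W_\sigma E_\pm$, with $E_\pm:L_e^2\to L^2(\R)$ of norm
at most $C_\sigma$. Also $U_\sigma=W_\sigma V_\sigma W_\sigma$ with
$\|V_\sigma\|\leq1$. For bounded $a_0,\dots,a_n\in H^\nu(\R)$ supported in
$[0,T]$, it follows that
\[
E^*a_0Ua_1\cdots Ua_nE=E_+^*(W_\sigma a_0W_\sigma)V_\sigma
(W_\sigma a_1W_\sigma)\cdots V_\sigma(W_\sigma a_nW_\sigma)E_-.
\]
By Lemma \ref{Lem_product}, this operator has norm at most
$C_\sigma^2\kappa_\sigma^{n+1}\prod_j\|a_j\|_{H^\nu(\R)}$. So each term of
(\ref{Dyson}) extends by density to $H^\nu$. Since $\kappa_\sigma$ is arbitrarily
small, the series converges uniformly in $t$ and on bounded sets of $H^\nu$.

For real $\alpha\in H^1$, (\ref{Green}) shows that $S_\alpha(t)$ is an isometry.
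The isometries $S_{c\alpha}(t)$, $0\leq c\leq1$, depend continuously on $c$ in
norm, and so do their range projections. The projection is the identity at
$c=0$, hence for all $c$, and $S_\alpha(t)$ is unitary. Unitarity and strong
continuity pass to real $\alpha\in H^\nu$ by uniform approximation.

The last assertion reflects the known fact that the squares are not a
$\Lambda(4)$ set \cite{Ru}; see also \cite{BDR}. Suppose that
$\|S_\alpha(T)-S_0(T)\|\lesssim\|\alpha\|_{L^2}$ for $\alpha\in X$ small in $L^2$.
Differentiating (\ref{Dyson}) at $0$ gives
$|\int_0^T\alpha|E\varphi|^2|\lesssim\|\alpha\|_{L^2}\|\varphi\|^2$, that is,
$\|E\varphi\|_{L^4(0,T)}\lesssim\|\varphi\|$. By time translation the same bound
holds on $(0,\pi)$. Take $\varphi=\psi_1+\psi_3+\dots+\psi_{2n-1}$, and let
$\rho(l)$ count the pairs of odd $j,k<2n$ with $j^2+k^2=l$. Orthogonality gives
$\sum\rho(l)^2\lesssim n^2$, while $\sum\rho(l)=n^2$. By the Cauchy--Schwarz
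inequality, at least $cn^2$ integers below $8n^2$ are sums of two squares, with
$c>0$. This contradicts Landau's theorem that such sums have density zero.
\end{proof}

\section{\label{Sec_control}Stability and local controllability with real controls}

In Sections 4.1--4.4 we fix $T>0$, $\psi_0\in\Sigma$ and $\alpha\in X$. We omit
the index $\alpha$ from $S$, $R$, $\Lambda$, and write $\psi(t)=S(t)\psi_0$ and
$v=\Lambda\psi_0\in H^1$. We shall use the following known inequality.

\begin{theorem}[Haraux \cite{Ha}]
\label{Th_H}Let $(\gamma_n)_{n\in\mathbb Z}$ be a strictly increasing real
sequence with $\gamma_{n+1}-\gamma_n\to\infty$ as $|n|\to\infty$. For every
bounded interval $J$ of positive length, there is $C$ such that
\[
C^{-1}\sum|a_n|^2\leq\int_J\Big|\sum a_ne^{i\gamma_nt}\Big|^2dt\leq C\sum|a_n|^2,
\qquad(a_n)\in\ell^2(\mathbb Z).
\]
\end{theorem}

\begin{lemma}
\label{Lem_UC}If $\varphi\in\W$ and $\Lambda\varphi$ vanishes on an interval of
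positive length, then $\varphi=0$. In particular, the open set
$O=\{t\in(0,T):v(t)\neq0\}$ is dense.
\end{lemma}

\begin{proof}
The charge vanishes on the same interval. By (\ref{modes}), the solution there is
$e^{it\Delta}\tilde\varphi$ for some $\tilde\varphi$, with trace $E\tilde\varphi$.
Theorem \ref{Th_H}, for the frequencies $\pm\lambda_k$, gives $\tilde\varphi=0$.
Unitarity gives $\varphi=0$.
\end{proof}

\subsection{Expansion of $\Gamma$}

We have $\Gamma(\beta)=e^{iT\Delta}\psi_0-F(\beta R_\beta E\psi_0,T)$. Since
inversion of operators is analytic, Lemma \ref{Lem_charge} and (\ref{F}) show
that $\Gamma$ is holomorphic from $H_0^1$ to $\W$. It is therefore real analytic
from $X$ to $\Sigma$.

Let $\phi$ be a path starting at $\psi_0$, with charge $q$ and trace $y$, and put
$f=-q-\alpha y$. Then
\[
y=v+Kf,\qquad\text{where }K=-\frac i\pi RU.
\]
Every $f\in L^2$ arises in this way, from $q=-f-\alpha(v+Kf)$. Applying
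(\ref{Green}) to $S(t)\varphi$ and $\phi(t)$, we obtain
\begin{equation}
(S(t)\varphi,\phi(t)-\psi(t))=-i\int_0^t\overline{\Lambda\varphi}\,f\,ds,
\qquad\varphi\in L_e^2. \label{dual}
\end{equation}
Consequently $S(T)^{-1}\phi(T)-\psi_0=Lf$, with
\begin{equation}
Lf=-i\Lambda^*f=-S(T)^{-1}F(f+\alpha Kf,T). \label{L}
\end{equation}

We now describe these operators at high frequency. Set $\I m(t)=\int_0^tm$ and
$\theta=\I\alpha/\pi$. For expressions which are real linear in $\varphi$, the
symbol $\equiv$ means that their difference is compact in both of the following
senses: from $L_e^2$ to $L^2$ (or $L_e^2$), and from $\W$ to $H^1$ (or $\W$).

\begin{lemma}
\label{Lem_HF}$S(T)$ is an isomorphism of $\W$, and $L$ is bounded from $H_0^1$ to
$\W$. Moreover $\Lambda\varphi\equiv e^{-i\theta}E\varphi$ and, for $m\in H_0^1$,
\begin{align}
K(m\Lambda\varphi)&\equiv-\frac i\pi(\I m)\Lambda\varphi,
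&K(m\overline{\Lambda\varphi})&\equiv0,\label{HFK}\\
L(m\Lambda\varphi)&\equiv-\frac i\pi\I m(T)\,\varphi,
&L(m\overline{\Lambda\varphi})&\equiv0.\label{HFL}
\end{align}
\end{lemma}

\begin{proof}
We first prove
\begin{equation}
\begin{aligned}
U(mE\varphi)&\equiv(\I m)E\varphi,&\qquad U(m\overline{E\varphi})&\equiv0,\\
F(mE\varphi,T)&\equiv\frac i\pi\I m(T)\,e^{iT\Delta}\varphi,&
F(m\overline{E\varphi},T)&\equiv0.
\end{aligned} \label{HF0}
\end{equation}
Take $\varphi=\psi_j$. In the left column, the right-hand sides are exactly the
terms $k=j$ of the series. Since
$|\int_0^tm(s)e^{i\gamma s}ds|\lesssim\|m\|_{H^1}/|\gamma|$, each of the four
differences has $L^2$ norm bounded by a multiple of
\[
\sum_{k\neq j}\frac1{|k^2-j^2|}+\sum_k\frac1{k^2+j^2}\lesssim\frac{\log(1+j)}j.
\]
This sequence is square summable, so the differences are Hilbert--Schmidt for the
$L^2$ norms. For the stronger norms, use $(Uq)'=Uq'$, the second formula in
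(\ref{F}), and $(E\varphi)'=E(i\Delta\varphi)$. One obtains the same differences
evaluated at $i\Delta\varphi$, and terms in which the derivative falls on $m$ or
$\I m$. The latter are compact because $E:\W\to L^\infty$ is compact. This proves
(\ref{HF0}).

By (\ref{HF0}),
\[
\Big(1+\frac i\pi U\alpha\Big)e^{-i\theta}E\varphi\equiv
\big(e^{-i\theta}+\I(i\theta'e^{-i\theta})\big)E\varphi=E\varphi.
\]
Applying $R$ gives $\Lambda\varphi\equiv e^{-i\theta}E\varphi$, and then
\[
S(T)\varphi=e^{iT\Delta}\varphi-F(\alpha\Lambda\varphi,T)
\equiv e^{-i\theta(T)}e^{iT\Delta}\varphi.
\]
Thus $S(T)$ is Fredholm of index zero on $\W$. It is injective, hence an
isomorphism, and the bound for $L$ follows from (\ref{L}).

The function $a=-\frac i\pi e^{-i\theta}\I m$ satisfies
$a=-\frac i\pi\I(e^{-i\theta}m+\alpha a)$. Therefore
$(1+\frac i\pi U\alpha)(aE\varphi)\equiv-\frac i\pi U(m\Lambda\varphi)$, which
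gives $K(m\Lambda\varphi)\equiv aE\varphi$. Next, by (\ref{L}),
\[
S(T)L(m\Lambda\varphi)\equiv-F\big((e^{-i\theta}m+\alpha a)E\varphi,T\big)
\equiv a(T)e^{iT\Delta}\varphi\equiv-\frac i\pi\I m(T)\,S(T)\varphi.
\]
These are the first relations in (\ref{HFK}) and (\ref{HFL}). The other two
follow from the right column of (\ref{HF0}).
\end{proof}

For the trajectory of $\alpha+u$, $u\in X$, we have $f=uy$ and $y=v+K(uy)$. Hence,
in $\W$,
\begin{equation}
\Phi(u):=S(T)^{-1}\Gamma(\alpha+u)-\psi_0=Au+B(u,u)+O(\|u\|_{H^1}^3),
\label{Taylor}
\end{equation}
where $Au=L(uv)$ and $B(u,\tilde u)=L(uK(\tilde uv))$.

\subsection{The range of the linearized map}

From now on, orthogonality refers to the real scalar product $\Re(\cdot,\cdot)$.
By (\ref{L}),
\[
\Re(\varphi,Au)=\int_0^Tu\,A^*\varphi\,dt,\qquad
A^*\varphi=\Im\big(v\,\overline{\Lambda\varphi}\big).
\]
The real space $N=\{\varphi\in\W:A^*\varphi=0\}$ contains $\psi_0$. Let $N_0$ be
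the orthogonal complement of $\psi_0$ in $N$, and $Y$ that of $N$ in $\W$.

\begin{proposition}
\label{Prop_lin}$N$ is finite dimensional and $A(X)=Y$. There is a bounded right
inverse $A^\dagger:Y\to X$ of $A$ which also satisfies
$\|A^\dagger y\|_{L^2}\lesssim\|y\|$.
\end{proposition}

\begin{proof}
Let $\chi(t)=t(T-t)$ and $G=A\chi A^*$. By (\ref{HFL}),
\[
G\varphi=\frac1{2i}L\big(\chi v^2\overline{\Lambda\varphi}
-\chi|v|^2\Lambda\varphi\big)\equiv
\Big(\frac1{2\pi}\int_0^T\chi|v|^2dt\Big)\varphi.
\]
The constant is positive by Lemma \ref{Lem_UC}, so $G$ is Fredholm of index zero
on $\W$. Since $\Re(\varphi,G\varphi)=\int\chi(A^*\varphi)^2$, its kernel is $N$.
In the inclusions $G(\W)\subset A(X)\subset Y$, the two outer spaces have
codimension $\dim N$. So all three coincide, and $G$ is an isomorphism of $Y$.

Put $A^\dagger=\chi A^*G^{-1}$. It remains to bound $G^{-1}$ in the norm of
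$L_e^2$, for which we use an argument of Lax \cite{La}. If $y\in Y$ and $\|y\|=1$,
symmetry gives $\|G^{-n}y\|^2\leq\|G^{-2n}y\|$. Therefore
\[
\|G^{-1}y\|^{2^n}\leq\|G^{-2^n}y\|\lesssim
\|G^{-1}\|_{\mathcal L(Y)}^{2^n}\|y\|_\W.
\]
Taking roots and letting $n\to\infty$, we get
$\|G^{-1}y\|\leq\|G^{-1}\|_{\mathcal L(Y)}$.
\end{proof}

The tangent space to $\Sigma$ at $\psi_0$ is thus $N_0\oplus Y$, and $N_0$ is the
space of directions lost at first order.

\begin{remark}
Complex controls lose no direction. Indeed
$\varphi\mapsto iL(\chi|v|^2\Lambda\varphi)=\Lambda^*\chi|v|^2\Lambda\varphi$ is
Fredholm of index zero on $\W$ by (\ref{HFL}), and injective by Lemma
\ref{Lem_UC}. So $\Gamma:H_0^1\to\W$ is a submersion at $\alpha$. This gives the
complex controllability of \cite{Ma} for every $T>0$, $\psi_0\in\Sigma$ and
$\alpha\in X$.
\end{remark}

\subsection{The quadratic term}

Let $Q(u,\tilde u)$ be the orthogonal projection of $B(u,\tilde u)$ on $N_0$. Then
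\begin{equation}
\Re(\varphi,Q(u,\tilde u))=\Im\int_0^T\overline{\Lambda\varphi}\,u\,K(\tilde uv)\,dt,
\qquad\varphi\in N_0. \label{Q}
\end{equation}
Since $\Lambda\varphi$ and $v$ are bounded, $Q$ is continuous for the $L^2$ norms
of $u$ and $\tilde u$. For $g$ in
$\mathcal E=\{g\in H_0^1:\int_0^Tgv=0\}$, define $Q_\infty(g)\in N_0$ by
\begin{equation}
\Re(\varphi,Q_\infty(g))=-\frac1\pi\Re\int_0^T\overline{g\Lambda\varphi}\ \I(gv)\,dt,
\qquad\varphi\in N_0. \label{Qinf}
\end{equation}

\begin{lemma}
\label{Lem_osc}For each $g\in\mathcal E$, there are $u_j\in X$ with $Au_j=0$ such
that
\[
u_j\rightharpoonup0\text{ in }L^2,\qquad\|u_j\|_{L^2}^2\to2\|g\|_{L^2}^2,\qquad
Q(u_j,u_j)\to Q_\infty(g).
\]
\end{lemma}

\begin{proof}
For $j\in D$, put $p_j=\sqrt\pi\,\Lambda\psi_j$ and
$\tilde u_j=gp_j+\overline{gp_j}\in X$. Since $\psi_j\rightharpoonup0$ in $L_e^2$
and $\I(gv)(T)=0$, Lemma \ref{Lem_HF} gives, in the $L^2$ norms,
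\[
p_j=e^{-i\theta-i\lambda_jt}+o(1),\qquad
K(\tilde u_jv)=-\frac i\pi\I(gv)\,p_j+o(1),\qquad A\tilde u_j=o(1).
\]
By (\ref{Q}) and the Riemann--Lebesgue lemma, $\tilde u_j$ has the three stated
limits. Set $u_j=\tilde u_j-A^\dagger A\tilde u_j$. By Proposition
\ref{Prop_lin}, the correction tends to $0$ in $L^2$, so the limits are unchanged.
\end{proof}

\begin{lemma}
\label{Lem_cone}If $\alpha$ is not rigid, the convex cone generated by
$Q_\infty(\mathcal E)$ is $N_0$.
\end{lemma}

\begin{proof}
Otherwise the cone lies in a closed half-space of the finite dimensional space
$N_0$. So there is $\varphi\in N_0\setminus\{0\}$ for which (\ref{Qinf}) is
nonnegative on $\mathcal E$. Since $\varphi\in N$, the function
$r=\Lambda\varphi/v$ is real and continuous on $O$.

Let $t_1<t_2$ belong to $O$. Take smooth $\zeta_1,\zeta_2\geq0$ of integral $1$,
supported in small disjoint compact intervals of $O$ around $t_1$ and $t_2$. Then
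$g=(\zeta_1-\zeta_2)/v\in\mathcal E$. The function $b=\I(gv)$ increases from $0$
to $1$ near $t_1$ and returns to $0$ near $t_2$. By (\ref{Qinf}),
$\int r\,(b^2)'\leq0$. Shrinking the supports gives $r(t_1)\leq r(t_2)$.

Since $O$ is dense, $r$ extends to a nondecreasing real function on $(0,T)$. It is
locally bounded, so the identity $\Lambda\varphi=rv$ extends by continuity to the
zeros of $v$. If $r$ were a constant, Lemma \ref{Lem_UC} would give
$\varphi=r\psi_0$, which is impossible in $N_0\setminus\{0\}$. Hence $\alpha$ is
rigid, a contradiction.
\end{proof}

\begin{proposition}
\label{Prop_open}If $\alpha$ is not rigid, then (a), (b), (c) and (\ref{cost})
hold. The exponent in (\ref{cost}) can be replaced by $1$ if $N_0=\{0\}$, and
cannot be increased if $N_0\neq\{0\}$.
\end{proposition}

\begin{proof}
$1)$ Let $Z=\ker A\subset X$. We claim that there is $u_*\in Z\setminus\{0\}$ such
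that
\begin{equation}
Q(u_*,u_*)=0,\qquad u\mapsto Q(u_*,u)+Q(u,u_*)\ \text{ maps }Z\text{ onto }N_0.
\label{regular}
\end{equation}
If $N_0=\{0\}$, any nonzero element of $Z$ will do, and Lemma \ref{Lem_osc}
provides one. Otherwise, apply Lemma \ref{Lem_cone} to the vectors of a basis of
$N_0$ and to their opposites. By homogeneity, we obtain
$g_1,\dots,g_n\in\mathcal E$ such that the $Q_\infty(g_l)$ span $N_0$ and have sum
zero. The quadratic map
\[
\R^n\ni c\mapsto\sum_lc_l^2Q_\infty(g_l)
\]
then vanishes at $(1,\dots,1)$, with surjective differential. By the implicit
function theorem, every quadratic map with sufficiently close coefficients also
has a zero with surjective differential. Choose $u^1,\dots,u^n\in Z$ successively,
with $u^l$ far enough along the sequence associated with $g_l$ in Lemma
\ref{Lem_osc}. Then $Q(u^l,u^l)$ is as close as we wish to $Q_\infty(g_l)$. By weak
convergence, $Q(u^l,u^j)$ and $Q(u^j,u^l)$, $j<l$, are as small as we wish. So
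$c\mapsto Q(\sum c_lu^l,\sum c_lu^l)$ has a zero with surjective differential, and
the corresponding $u_*=\sum c_lu^l$ satisfies (\ref{regular}). It is nonzero by
surjectivity.

$2)$ Let $\Pi\varphi=\varphi-\Re(\psi_0,\varphi)\psi_0$, and define
\[
\Psi(\varepsilon,u,y)=\varepsilon^{-2}\,\Pi\Phi(\varepsilon u+\varepsilon^2A^\dagger y)
\in N_0\oplus Y,\qquad(u,y)\in Z\times Y.
\]
By (\ref{Taylor}) and Taylor's formula, $\Psi$ extends smoothly to
$\varepsilon=0$, with $\Psi(0,u,y)=y+\Pi B(u,u)$. By (\ref{regular}),
$y_*=-\Pi B(u_*,u_*)$ belongs to $Y$, and $\Psi(0,\cdot,\cdot)$ vanishes at
$(u_*,y_*)$ with surjective differential. The implicit function theorem in Hilbert
spaces gives $\rho>0$ and a bounded continuous solution $(u,y)(\varepsilon,\eta)$ of
\[
\Psi(\varepsilon,u,y)=\eta,\qquad|\varepsilon|\leq\rho,\quad
\eta\in N_0\oplus Y,\quad\|\eta\|_\W\leq\rho,
\]
equal to $(u_*,y_*)$ at $(0,0)$.

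Let $\psi_f\in\Sigma$ be close to $\Gamma(\alpha)$ and different from it. Set
\[
\xi=\Pi(S(T)^{-1}\psi_f-\psi_0),\qquad\varepsilon=(\|\xi\|_\W/\rho)^{1/2},\qquad
\eta=\xi/\varepsilon^2,\qquad\beta=\alpha+\varepsilon u+\varepsilon^2A^\dagger y.
\]
The unit vectors $S(T)^{-1}\Gamma(\beta)$ and $S(T)^{-1}\psi_f$ are close to
$\psi_0$ and have the same image under $\Pi$, so they coincide. This proves
(\ref{cost}), hence (a) and (b). The choice $\eta=0$, with $\varepsilon\neq0$
small, gives (c) because $u_*\neq0$.

$3)$ If $N_0=\{0\}$, then $\Pi\Phi$ is a submersion at $0$, which gives the
exponent $1$. Otherwise, take a unit vector $\varphi\in N_0$ and the targets
\begin{equation}
\psi^\varepsilon=S(T)(\cos\varepsilon\ \psi_0-\sin\varepsilon\ \varphi)\in\Sigma,
\qquad\varepsilon>0. \label{targets}
\end{equation}
Their distance to $\Gamma(\alpha)$ in $\W$ is $O(\varepsilon)$. If
$\Gamma(\alpha+u)=\psi^\varepsilon$ with $u$ small, then (\ref{Taylor}) gives
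$\sin\varepsilon=|\Re(\varphi,\Phi(u))|\lesssim\|u\|_{H^1}^2$.
\end{proof}

\subsection{Rigid controls}

Suppose now that (\ref{rigid}) holds. If $r$ were equal to a constant $c$ on an
interval, Lemma \ref{Lem_UC} would give $\varphi=c\psi_0$. Then $r=c$ on $O$, and
everywhere by monotonicity. Hence \emph{$r$ is strictly increasing} and
$\varphi\notin\R\psi_0$. Subtracting a real multiple of $\psi_0$ and normalizing,
we may assume that $\varphi\in N_0$ and $\|\varphi\|=1$. We may also take $r$ right
continuous, since it can jump only at zeros of $v$.

\begin{proposition}
\label{Prop_rigid}Let $\alpha$ be rigid, with $\varphi$ as above.\medskip\newline
$i)$ The only path $\phi$ from $\psi_0$ to $\psi(T)$ with $\|\phi(t)\|\leq1$ on
$[0,T]$ is $\psi$.\medskip\newline
$ii)$ For all small $\varepsilon>0$, no path with $\|\phi(t)\|=1$ on $[0,T]$ joins
$\psi_0$ to the state (\ref{targets}).\medskip\newline
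In particular (a), (b) and (c) fail.
\end{proposition}

\begin{proof}
Let $\phi$ start at $\psi_0$ and stay in the unit ball. Set
\[
z=\phi-\psi,\qquad h(t)=\Re(S(t)\varphi,z(t)),\qquad\mu(t)=-\Re(\psi(t),z(t)).
\]
Then $\mu\geq\frac12\|z\|^2$, with equality where $\|\phi\|=1$. By (\ref{dual}) and
(\ref{rigid}), $h$ and $\mu$ are absolutely continuous, vanish at $0$, and satisfy
\begin{equation}
h'=\Im(\overline{\Lambda\varphi}f)=r\Im(\bar vf)=-r\mu'. \label{hmu}
\end{equation}
We have $r(t)\mu(t)\to0$ as $t\to0$. This is clear if $r$ is bounded near $0$.
Otherwise $|r|$ decreases near $0$, and
$|r(t)|\mu(t)\leq\int_0^t|r\mu'|=\int_0^t|h'|$. An integration by parts now gives
the monotonicity formula
\begin{equation}
h(t)+r(t)\mu(t)=\int_{(0,t]}\mu\,dr\geq0,\qquad0<t<T. \label{mono}
\end{equation}

$i)$ If $z(T)=0$, the same argument at the other endpoint shows that the left-hand
side of (\ref{mono}) tends to $0$ as $t\to T$. Since $r$ is strictly increasing and
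$\mu$ is continuous and nonnegative, $\mu=0$. Thus $z=0$.

$ii)$ Here $\mu=\frac12\|z\|^2$. Put $d=\|z(T)\|$ and $\eta=1/20$. A path ending at
$\psi^\varepsilon$ has $d=2\sin(\varepsilon/2)$ and
$h(T)=-\sin\varepsilon=-d\cos(\varepsilon/2)$. It is therefore enough to prove
\begin{equation}
h(T)\geq-18\eta d \label{lower}
\end{equation}
for $d>0$ below a threshold which does not depend on the path. If $r$ is bounded
above, (\ref{mono}) gives $h(T)\geq-r(T^-)d^2/2$, and (\ref{lower}) follows.

Assume that $r(T^-)=+\infty$. By density, choose $\zeta\in\W$ vanishing at $x=0$
with $\|S(T)\varphi-\zeta\|<\eta/3$. Such a vector does not see the charge, a fact
which also underlies the speed limit of \cite{Lo}: by (\ref{modes}),
$\frac d{dt}(\zeta,z)=i(\Delta\zeta,z)$. Fix $t_0\in(0,T)$ such that
$\|S(t)\varphi-\zeta\|\leq\eta/3$ on $[t_0,T]$ and
$(T-t_0)\|\Delta\zeta\|\leq\eta/3$. If $d$ is so small that $\eta/d>r(t_0)$, then
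\[
t_1=\inf\{t:r(t)\geq\eta/d\}
\]
belongs to $[t_0,T)$. With $M=\max_{[t_1,T]}\|z\|$, our choices give
\begin{equation}
|h(t)-h(T)|\leq\eta M,\qquad t_1\leq t\leq T. \label{osc}
\end{equation}
On $[t_1,T)$ the function $1/r$ is positive, decreasing and at most $d/\eta$. By
(\ref{hmu}), the second mean value theorem and (\ref{osc}),
\[
\mu(t)-\mu(T)=\int_t^T\frac{h'}r\,ds\leq\frac d\eta\cdot2\eta M,\qquad
t_1\leq t\leq T.
\]
Hence $M^2\leq d^2+4dM$, and $M\leq5d$. Since $r<\eta/d$ on $(0,t_1)$, letting
$t\uparrow t_1$ in (\ref{mono}) gives
$h(t_1)\geq-\frac\eta d\mu(t_1)\geq-\frac{25}2\eta d$. Together with (\ref{osc}),
this proves (\ref{lower}).

The trajectory of any $\beta\in X$ is a path of norm one, so $ii)$ excludes (b) and
(a). If $\Gamma(\beta)=\Gamma(\alpha)$, the two trajectories coincide by $i)$. By
(\ref{modes}) they have the same trace and the same charge. Thus
$(\beta-\alpha)v=0$, and $\beta=\alpha$ because $O$ is dense. This excludes (c).
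\end{proof}

Point $2)$ of Theorem \ref{Th} is now proved.

\subsection{\label{Sec_times}The control times}

\begin{proof}[Proof of point $3)$]
Let $\alpha=0$ and $\psi_0=\psi_k$. Then $v=\pi^{-1/2}e^{-i\lambda_kt}$, and
$\varphi\in N$ if and only if
\[
r(t)=\frac{E\varphi(t)}{v(t)}=\sum_{j\in D}\varphi_je^{-i(\lambda_j-\lambda_k)t}
\]
is real on $(0,T)$. Theorem \ref{Th_H} applies to the set
$\{\pm(\lambda_j-\lambda_k):j\in D\}$, so $r$ and $\bar r$ must have the same
coefficients. A pair of frequencies $\pm\omega$, $\omega>0$, can therefore occur
exactly when $k^2-4\omega=j^2$ and $k^2+4\omega=l^2$ for some $j,l\in D$. With
$a=(l-j)/2$ and $b=(l+j)/2$, this reads
\[
a^2+b^2=k^2,\qquad\omega=ab/2.
\]
Conversely, for such a triangle with $a<b$, the numbers $j=b-a$ and $l=b+a$ are odd
because $k$ is odd. Thus $\varphi\mapsto r$ identifies $N$ with
$\R\oplus\mathcal P_k$, and $\dim N_0=2\,\#\Omega_k$.

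Differentiation is a bijection of $\mathcal P_k$. So $\alpha=0$ is rigid if and only
if some nonzero $p=r'\in\mathcal P_k$ is nonnegative on $[0,T]$. When
$\Omega_k\neq\emptyset$, the supremum (\ref{Tk}) is finite, as shown below, and it
is attained by compactness of the unit sphere of $\mathcal P_k$. Rigidity is
therefore equivalent to $T\leq T_k$. The assertions on controllability and on the
exponent follow from Propositions \ref{Prop_open} and \ref{Prop_rigid}.

The lower bound in (\ref{bounds}) is given by $p=\sin\omega t$ with
$\omega=\min\Omega_k$. The next bound is the one of Kozma and Oravecz \cite{KO} for
gaps between zeros; we include a proof. The operation
$p\mapsto p+p(\cdot+\pi/\omega)$ removes the frequency $\omega$. Performing it for
all $\omega\in\Omega_k$, we find
\[
\sum_{\Omega'\subset\Omega_k}p\Big(t+\sum_{\omega\in\Omega'}\frac\pi\omega\Big)=0,
\qquad p\in\mathcal P_k.
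\]
If $p\geq0$ on $[0,\ell]$ with $\ell>\sum_{\omega\in\Omega_k}\pi/\omega$, all the
terms are nonnegative for small $t\geq0$. Then $p$ vanishes on an interval, and
$p=0$.

For the last bound, label a triangle with legs $a<b$ by $n=k-b$. We have
$b>k/\sqrt2$, so $1\leq n<(1-2^{-1/2})k$ and $a^2=n(k+b)>(1+2^{-1/2})kn$. Since
$\sum_{n\leq x}n^{-1/2}\leq2\sqrt x$,
\[
\sum_{\omega\in\Omega_k}\frac1\omega=\sum\frac2{ab}\leq
\frac{4\sqrt2}k\Big(\frac{1-2^{-1/2}}{1+2^{-1/2}}\Big)^{1/2}=\frac{8-4\sqrt2}k.
\]
This is less than $1/6$ for $k\geq15$. For odd $k<15$, the only nonempty sets are
$\Omega_5=\{6\}$ and $\Omega_{13}=\{30\}$. Hence $\max_kT_k=T_5=\pi/6$.
\end{proof}

\begin{proof}[Proof of point $4)$]
Let $\alpha=0$ and $T>\pi$. Since $E\varphi(t+\pi)=e^{-i\pi/4}E\varphi(t)$, a
function $r$ as in (\ref{rigid}) satisfies $r(t+\pi)=r(t)$ for
$t\in O\cap(0,T-\pi)$. It cannot be strictly increasing, so $\alpha=0$ is not
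rigid. If $T\leq\pi$, the pair
\[
\psi_0=\frac{\psi_1-\psi_3}{\sqrt2},\qquad\varphi=-i\,\frac{\psi_1+\psi_3}{\sqrt2}
\]
satisfies (\ref{rigid}) with $r(t)=-\cot t$, and local controllability fails.

Finally let $T\geq2\pi$, $\psi_0\in\Sigma$ and $\alpha\in X$. Put
$\tilde\psi=e^{-iT\Delta}\Gamma(\alpha)$. Consider the path $\phi$ from $\psi_0$
whose charge is $iE\psi_0$ on $(0,\pi)$, $-iE\tilde\psi$ on $(T-\pi,T)$, and zero
in between. For every interval $J\subset(0,T)$ of length $\pi$ we have
$E^*1_JE=1$. So (\ref{F}) gives
\[
e^{-it\Delta}\phi(t)=
\begin{cases}
E^*1_{(t,\pi)}E\psi_0,&0\leq t\leq\pi,\\
0,&\pi\leq t\leq T-\pi,\\
E^*1_{(T-\pi,t)}E\tilde\psi,&T-\pi\leq t\leq T.
\end{cases}
\]
The operators on the right lie between $0$ and $1$. Thus $\phi$ joins $\psi_0$ to
$\Gamma(\alpha)$ inside the unit ball, and it differs from $\psi$ because
$\phi(\pi)=0$. By Proposition \ref{Prop_rigid}, $\alpha$ is not rigid. The system
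is therefore locally controllable at every $\alpha\in X$, which means that $\Gamma$
is open.
\end{proof}

\end{document}
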